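# On Universal Weight-Switching Strategies for Multi-Criteria Local Search with Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that local search on weighted sums can approximate an entire Pareto front, non-convex parts included, essentially as well as it approximates a single optimum. The setting is a set system with a fixed number $d$ of non-negative linear criteria and a neighborhood with moves of bounded size and locality gap $\alpha$. For maximization we also assume a standard extendibility property. The search accepts moves that gain a given fraction of the weight they exchange, and occasionally makes a random move. One random schedule of weights, independent of the instance and of the observed costs, then yields an $(\alpha+\varepsilon)$-approximation of the front in polynomial time for every fixed $\varepsilon>0$. The degree of the polynomial is large. By comparison, exact optima of weighted sums guarantee only a factor $d$ for minimization and no constant factor for maximization.

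The schedule changes weights *without* restarting. We give an instance with $\alpha=1$ on which the same search, restarted from a random point at each change, loses a factor close to $d/2$ for exponential time. For maximization we also give a deterministic algorithm that transfers the guarantees of local search on powers of the weights.

**Keywords:** multi-criteria optimization, local search, restart, weighted sum, locality gap, approximation

## 1 Introduction

A communication network can be judged by its price, its energy use and its exposure to faults, and no single design is best in all respects. What an optimizer can offer is the *Pareto front*, the set of trade-offs that cannot be improved. The most common way to explore it is to give a *weighted sum* of the criteria to a single-criterion solver and to vary the weights. The weakness of this method is well known: a point on a concave part of the front is optimal for no weighted sum. With $d$ criteria, the optima of all weighted sums together may miss a trade-off by a factor close to $d$ when minimizing, and by an arbitrary factor when maximizing [BRTV22].

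Legriel, Cotton and Maler [LCM11] argued that *stochastic local search* (SLS) need not suffer from this weakness, because it can record the points it passes on its way. They combined random weights with the universal restart sequence of [LSZ93], and on small benchmarks they did find the points that no weighted sum selects. Their analysis concerns the fair division of time among weights and run lengths. It does not say how well the front is approximated, or when.

In this paper we answer that question for linear costs and moves of bounded size. Suppose that, for a single criterion, every local optimum is within a factor $\alpha$ of the global one. We prove three results.

1. Tying each change of weights to a restart does not work. On a partition matroid, where $\alpha=1$, the strategy of [LCM11] with uniformly random starts loses a factor close to $d/2$ for exponential time (Theorem 1).
2. Switching the weights at random moments *within* a run does work, provided the search demands a small relative gain from each move. For fixed $d$ and every fixed $\varepsilon$, a single strategy approximates the whole front within $\alpha+\varepsilon$ in polynomial time. This holds for minimization and for extendible maximization problems (Theorem 2). The error is purely multiplicative, and individual costs may be arbitrarily large. The strategy knows neither $\alpha$ nor $\varepsilon$, keeps one current point and never consults its archive.
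3. For extendible maximization problems, the ratio is also preserved when the single-criterion search is guided by a power of the weights, as in the classical algorithms for set packing. Here we use a deterministic algorithm that adapts its weights (Theorem 3).

The second result is the main one. Section 2 fixes the model and discusses earlier work. Section 3 treats restarts, Section 4 presents and analyzes the switching strategy, and Section 5 deals with powers of the weights. Applications appear in Section 6 and open questions in Section 7.

## 2 Background

### 2.1 SLS Optimization

The *decision space* is a non-empty family $X$ of subsets of a set $E$ of $n\ge2$ elements. Each point $x\in X$ has a neighborhood $\mathcal N(x)\subseteq X$, which contains $x$. A *move* leads from $x$ to some $y\in\mathcal N(x)$, and we assume that it changes at most $\ell$ elements. The search obtains moves from a *proposal distribution* that gives each neighbor probability at least $1/D$. Uniform proposals give $D\le(n+1)^\ell$.

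A vector $w\in\mathbb R_{\ge0}^E$ defines the cost $w(x)=\sum_{e\in x}w_e$. The *profit side* of $x$ is $x$ when minimizing and $E\setminus x$ when maximizing. Its complement is the *loss side*. The set $S$ of elements changed by a move from $x$ splits accordingly into a profit set $P$ and a loss set $L$. The *gain* of the move is $w(P)-w(L)$. A *local optimum* is a point with no move of positive gain. We write $t^+=\max(t,0)$.

**Definition 1 (Locality Gap)** *The neighborhood has locality gap $\alpha\ge1$ if, for every $w\ge0$, every local optimum $x$ and every $x^*\in X$, we have $w(x)\le\alpha w(x^*)$ when minimizing, or $\alpha w(x)\ge w(x^*)$ when maximizing.*

**Definition 2 (Margin)** *A move is $\eta$-improving for $w$ if its gain exceeds $\eta\,w(S)$, that is, if $(1-\eta)w(P)>(1+\eta)w(L)$.*

Our SLS process has two kinds of steps. A *descent step* with margin $\eta$ draws a proposal and accepts it if it is $\eta$-improving. A *noise step* draws a proposal and accepts it in any case. The margin costs little.

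**Proposition 1 (Deficit)** *Assume locality gap $\alpha$. Let $0<\eta<1$ and $\alpha_\eta=\alpha\frac{1+\eta}{1-\eta}$. Define the deficit $\Delta$ of $x$ with respect to $x^*$ as $w(x)-\alpha_\eta w(x^*)$ when minimizing and $w(x^*)/\alpha_\eta-w(x)$ when maximizing. If $\Delta>0$, then $x$ has an $\eta$-improving move of gain at least $\eta\Delta/(2n)$.*

**Proof.** Let $\nu=\Delta/(2n)$. It suffices to find an $\eta$-improving move with $w(P)>\nu$, so suppose there is none. Put $w'_e=(w_e-\nu)^+$ on the profit side of $x$ and $w'_e=\frac{1+\eta}{1-\eta}w_e$ on the loss side. An $\eta$-improving move has $w'(P)=0$, and any other move has $w'(P)\le w(P)\le w'(L)$. So $x$ is a local optimum for $w'$.

When minimizing, $w(x)-n\nu\le w'(x)\le\alpha w'(x^*)\le\alpha_\eta w(x^*)$. When maximizing, $\alpha_\eta w(x)=\alpha w'(x)\ge w'(x^*)\ge w(x^*)-n\nu$. Both give $\Delta\le n\nu$, a contradiction. ∎

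For maximization we need one more property, a neighborhood version of the extendible systems of [Mes06].

**Definition 3 (Extendibility)** *The neighborhood is extendible if for all $x,x'\in X$ and $e\in x'\setminus x$, some $y\in\mathcal N(x)$ contains $(x\cap x')\cup\{e\}$.*

**Proposition 2 (Repair)** *Let $x,x'\in X$.*

*(a) If the minimization problem has a finite locality gap and $H\subseteq x\setminus x'$, then at most $|H|$ moves lead from $x$ to some $y\subseteq(x\cup x')\setminus H$.*

*(b) If the neighborhood is extendible and $H\subseteq x'$, then at most $|H|$ moves lead from $x$ to some $y\supseteq H$.*

**Proof.** (a) Take $e\in H$. Give weight 1 to $e$ and to the elements outside $x\cup x'$, and weight 0 to the rest. Then $w(x)=1$ and $w(x')=0$, so $x$ has a neighbor of weight 0. This neighbor is contained in $(x\cup x')\setminus\{e\}$. Repeat from it. Since $e\notin x'$, the element $e$ never returns.

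(b) Apply Definition 3 to the missing elements of $H$ in turn. ∎

### 2.2 Multicriteria Optimization

Each element has a cost vector $c_e\in\{0,\dots,W\}^d$, where $W\ge2$, and $f(x)=\sum_{e\in x}c_e$. Either all criteria are minimized or all are maximized. A positive weight vector $\lambda$ defines the *weighted sum* $w_e=\lambda\cdot c_e$. Multiplying $\lambda$ by a positive scalar does not affect the search.

**Definition 4 (Approximation)** *A set $A\subseteq X$ is a $\beta$-approximation of the Pareto front if for every $x^*\in X$ some $y\in A$ satisfies, in all coordinates at once, $f(y)\le\beta f(x^*)$ when minimizing, or $\beta f(y)\ge f(x^*)$ when maximizing.*

The output of a search is its *archive*, the non-dominated points among those it has visited.

### 2.3 Related Work

Approximate Pareto fronts were studied systematically in [PY00]. For minimization, an $\alpha$-approximation algorithm for weighted sums gives ratio $d\alpha+\varepsilon$ [GRSW10, BRTV22]. The factor $d$ cannot be improved using optima of weighted sums, and no such result holds for maximization [BRTV22]. The analyses of evolutionary algorithms on spanning trees and matroid bases in [Neu07, DNNS23] go through these optima and therefore obtain the factor $d$. Approximation schemes for matroids, matchings and the intersection of two matroids are known through algebraic methods or linear programming [PY00, CVZ10, CVZ11, GRSZ14]. A problem-specific guarantee for multi-criteria local search appears in [ABG04].

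Continuing from the previous solution after a change of weights is an established heuristic [PS03]. Jin, Olhofer and Sendhoff [JOS01] observed experimentally that changing weights can drag a search along a concave front while an archive records it. Theorem 2 gives a worst-case guarantee for this mechanism.

Several of our tools are borrowed. The potential in Section 4.2 is a variant of the one in Blackwell's approachability theorem [Bla56]. That theorem controls an average of points, whereas we need a single point. Judging a move by the ratio of added to removed weight occurs in [CH01]. Separate treatment of large elements is customary in approximation schemes. Section 5 uses a potential of Rosenthal's type [Ros73] and enumerates profiles as in [CK05].

## 3 Restarting at Every Change of Weights

We first show that an easy problem defeats the strategies that keep one weight vector per run.

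**Definition 5 (Restart Strategy)** *A restart strategy performs a sequence of non-empty runs, each from a fresh, uniformly random point. A run has a fixed weight vector $\lambda$, margin $\eta\in[0,1]$ and noise level $q\in[0,1]$, all of which may depend on earlier runs. Each step is a noise step with probability $q$ and a descent step otherwise. In the greedy variant, descent steps are replaced by moves to a best neighbor, and the coordinates of $\lambda$ are distinct.*

The greedy variant includes the strategy of [LCM11], whose random weights are almost surely distinct.

Fix $d\ge3$ and $0<\varepsilon<1/2$, and let $M=\lceil(2d+3)/\varepsilon\rceil$. The instance has $r$ blocks, where $d$ divides $r$. For $i=1,\dots,d$, each block contains $M^{4(d-i)}$ elements of *type* $i$, whose cost is the $i$-th unit vector. A point selects one element from each block. A proposal draws a uniform element of $E$ and puts it in place of the selected element of its block. The neighborhood is extendible, with $\alpha=1$, $\ell=2$ and $D=n$. The cost $(r/d,\dots,r/d)$ is feasible.

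**Theorem 1 (Failure of Restarts)** *Run any restart strategy, or its greedy variant, on this instance for $e^{\varepsilon^2r/4}$ steps. With probability at least $1-8e^{-\varepsilon^2r}$, every visited point has two criteria whose sum is at least $(1-2\varepsilon)r$. The ratio of the archive is then at least $d(1/2-\varepsilon)$ for minimization and at least $1/(2d\varepsilon)$ for maximization.*

**Proof.** Fix the parameters of a run and a time $t$. First replace $t$ by a Poisson number of steps with mean $t$. The blocks then evolve independently, each receiving steps at rate 1 for time $t/r$. A random element has type $i$ with probability $\pi_i$, where $\pi_{i+1}=\pi_i/M^4$.

Consider one block. Its last noise step, or the start of the run if there was none, gives it a random type. The time elapsed since then is distributed as $\min(t/r,\mathrm{Exp}(q))$. Let $V$ be $1-q$ times this quantity, and let $V_0=(1-q)\min(t/r,1/q)$. After rescaling time, the block receives descent proposals of type $i$ at rate $\pi_i$ for the independent duration $V$.

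Except with probability $(2d+3)/M\le\varepsilon$, the following all hold:

- the random type is 1;
- $V\in[V_0/M,\,MV_0]$;
- for each $i$, the first arrival of type $i$ falls in the open window $(1/(M\pi_i),\,M/\pi_i)$.

The windows are disjoint and increasing, and $[V_0/M,MV_0]$ meets at most one of them. So the types proposed are $1,\dots,m$, they first appear in this order, and $m$ takes one of two values determined by $V_0$.

A type that has been proposed once is never accepted afterwards, because the weight of the selected element only decreases. The final type is therefore a function of $m$, $\lambda$ and $\eta$. By Hoeffding's inequality, all but $2\varepsilon r$ blocks have one of two fixed types, except with probability $e^{-2\varepsilon^2r}$. A Poisson variable with integer mean $t$ equals $t$ with probability at least $1/(e\sqrt{t+1})$. After exactly $t$ steps, the failure probability is thus at most $e\sqrt{t+1}\,e^{-2\varepsilon^2r}$.

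In the greedy variant, a greedy step only introduces the best type for $\lambda$. A block has a type other than that one and type 1 only if its latest random draw was not of type 1. These draws are independent, so the same bound holds.

A union bound over at most $e^{\varepsilon^2r/4}$ runs and all $t\le e^{\varepsilon^2r/4}$ proves the first claim. Each visited point then has one criterion at least $(1/2-\varepsilon)r$ and another at most $2\varepsilon r$. Comparing with $r/d$ gives the ratios. ∎

## 4 A Universal Switching Strategy

### 4.1 The Strategy

We keep the Luby sequence $\mathcal L=1,1,2,1,1,2,4,\dots$ of run lengths [LSZ93], and we let the weights change within a run.

**Definition 6 (Strategy $\mathcal L^s$)** *For each term $T$ of $\mathcal L$, perform a run of $T$ steps from an arbitrary point. Draw $h$ uniformly from $\{1,\dots,T\}$ and use the margin $\eta=1/h$ throughout the run. Draw the weights as $\lambda_i=(1+\eta/4)^{z_i}$, with exponents $z_i$ independent and uniform in $\{1,\dots,T\}$. Each step is*

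- *with probability $1/(4T)$, a switch, which redraws $\lambda$ and keeps the current point;*
- *with probability $1/(4T)$, a noise step;*
- *otherwise, a descent step for the current weighted sum.*

The whole schedule can be drawn in advance, knowing only $d$.

**Theorem 2 (Universality of $\mathcal L^s$)** *For all $d,\ell,\alpha$ and $\varepsilon>0$ there is a constant $C\le\exp(\mathrm{poly}(d,\ell,\alpha,1/\varepsilon))$ with the following property. Consider $d$ linear criteria and a neighborhood with moves of size at most $\ell$ and locality gap $\alpha$. In the case of maximization, assume also that it is extendible. After $(nD\log_2W)^C$ steps, the archive of $\mathcal L^s$ is an $(\alpha+\varepsilon)$-approximation of the Pareto front with probability at least $1-2^{-n}$.*

For the proof we imagine a *guide* who knows the instance and watches a run. At each step the guide either lets a descent step take place or *intervenes*. An intervention is a switch to chosen exponents or a forced move to a chosen neighbor.

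**Proposition 3 (Simulation of a Guide)** *Let $Y\subseteq X$ and $h\le T$. Suppose a deterministic guide with margin $1/h$ uses exponents in $\{1,\dots,T\}$ and never intervenes more than $R$ times. Suppose that, from every initial point and weight vector, it visits $Y$ within $T$ steps with probability at least $1/2$. Then a run of $\mathcal L^s$ of length $T$ visits $Y$ with probability at least $(4T)^{-1}(4T^{d+1}D)^{-R}$.*

**Proof.** The run draws the right $h$ with probability $1/T$. Fix a guided trajectory of $T$ steps. The unguided run reproduces each intervention with probability at least $1/(4T^{d+1}D)$. It chooses descent at all other steps with probability at least $(1-1/(2T))^T\ge1/2$. Descent steps have the same transition probabilities in both processes. Now sum over the guided trajectories that visit $Y$. ∎

We must therefore reach any given trade-off with a number of interventions that is *independent of $n$ and $W$*. Section 4.2 shows that few switches suffice when the cost vector moves in small steps. Section 4.3 shows that, thanks to the margin, the search is also descending on a modified cost whose steps are small. The modified cost occurs only in the analysis.

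### 4.2 Steering

Fix $\eta=1/h$ with $h\ge6$, and a number $B\ge8\alpha d$. Put

$$\mu=\frac{\eta^2}{16dB},\qquad \rho=\frac{\eta\mu}{32},\qquad \Lambda=2dB,\qquad \xi=\frac{\rho^2}{\Lambda},\qquad K=\left\lfloor\frac{dB^2}{\rho^2}\right\rfloor .$$

A vector $u\in U=[-B,\infty)^d$ will record how far each criterion falls short of its target. Let $a_i(u)=u_i^++\mu$. We say that $\lambda$ *fits* $u$ if $a_i(u)\le\lambda_i\le(1+\eta/4)a_i(u)$ for all $i$. Define

$$\Gamma_\lambda=\Big\{z\in\mathbb R^d:\ \lambda\cdot z\le-\frac\eta2\sum_i\lambda_i|z_i|\Big\}.$$

This cone is closed under addition.

**Definition 7 (Leg)** *A pair $u,u'\in U$ is a leg if $\rho\le\|u'-u\|_1\le2\rho$ and $u'-u=z+z'$, where $\|z'\|_1\le\xi$ and $z\in\Gamma_\lambda$ for some $\lambda$ that fits $u$.*

**Proposition 4 (Steering)**

*(a) Let $u,u'\in U$ with $\max_iu_i>\eta$ and $\|u'-u\|_1\le\rho$. If $\lambda$ fits $u$, then $\lambda\cdot u'\ge\eta^2/4$.*

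*(b) A chain of consecutive legs starting in $[-B,B]^d$ has at most $K$ legs. Every $\lambda$ that fits one of its points lies in $[\mu,\Lambda]^d$.*

**Proof.** (a) A coordinate with $u_i>\eta$ contributes at least $\eta(\eta-\rho)\ge\eta^2/2$. A coordinate with $u'_i<0$ has $u_i<\rho$, hence $\lambda_i\le4\mu$, and contributes at least $-4\mu B$. The sum is at least $\eta^2/2-4d\mu B=\eta^2/4$.

(b) Let $\Psi(u)=\sum_i\big(\tfrac12(u_i^+)^2+\mu u_i\big)$. Its gradient is $a(u)$, which is 1-Lipschitz. The initial value $\Psi_0$ is at most $dB^2/2+1/16$, and $\Psi(u)\ge\frac12\|u^+\|_2^2-1/16$ on $U$. Thus $\Psi(u)\le\Psi_0$ implies $u_i\le dB+1/2$, and then every fitting $\lambda$ lies in $[\mu,\Lambda]^d$.

Consider a leg from such a point. Since $|a_i(u)-\lambda_i|\le\eta\lambda_i/4$ and $\|z\|_1\ge\rho/2$, we have

$$a(u)\cdot z\le-\frac\eta4\sum_i\lambda_i|z_i|\le-8\rho\|z\|_1\le-4\rho^2.$$

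Also $a(u)\cdot z'\le\Lambda\xi=\rho^2$. Hence

$$\Psi(u')-\Psi(u)\le-4\rho^2+\rho^2+\tfrac12(2\rho)^2=-\rho^2.$$

By induction, every leg lowers $\Psi$ by at least $\rho^2$. The total decrease is at most $dB^2$. ∎

### 4.3 Flattening the Costs

Fix a target $x^*\in X$. Divide criterion $i$ by $\sigma_i=\max(1,f_i(x^*))$, so that $f_i(x^*)\in\{0,1\}$. In the rest of Section 4, costs and weights refer to these units. The *size* of an element is $s_e=\|c_e\|_1$, and $s(x^*)\le d$.

For minimization we take $B=8\alpha d$. For maximization we first replace the target by a more convenient one. The following fact is proved in the appendix.

**Proposition 5 (Balanced Targets)** *Assume extendibility. There is $B_0\le\mathrm{poly}(d,\ell,1/\eta)$ such that every $x\in X$ admits an $x^*\in X$ with $f(x^*)\ge(1-\eta)f(x)$ for which, in the units defined by $x^*$,*

$$\sum_{e\in y}\min(s_e,1)\le B_0\qquad\text{for all }y\in X.\tag{1}$$

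When maximizing, we assume that $x^*$ is of this kind and take $B=\max(B_0,8\alpha d)$. In both cases put

$$Q=\frac\Lambda\mu,\qquad F=\frac{BQ^{K+1}}\eta,\qquad \gamma=\frac{\xi}{B\ell F},\qquad \kappa=\frac{\eta}{4\ell Q},\qquad \omega=\frac{\eta\,\gamma^{1/\kappa}}{\ell F}.$$

The intervals $(\omega^{j+1},\omega^j]$ for $0\le j<dh$ are disjoint. So for some $\tau=\omega^j$, the elements of $x^*$ with size in $(\omega\tau,\tau]$ have total size at most $\eta$. Call them *medium*. The smaller elements of $x^*$ form the set $x^*_{\rm tiny}$ and the larger ones form $x^*_{\rm heavy}$.

Let $\delta=\tau\gamma^{1/\kappa}$, so that $\omega\tau=\eta\delta/(\ell F)$. Define

$$\theta(s)=\begin{cases}1&s\le\delta,\\ (\delta/s)^\kappa&\delta\le s\le\tau,\\ \gamma&s\ge\tau.\end{cases}$$

The function $\theta$ is non-increasing, while $s\theta(s)$ is non-decreasing. It changes so slowly that a search with a margin can hardly tell the costs $c_e$ from $\theta(s_e)c_e$.

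**Proposition 6 (Flattening)** *Let $\lambda\in[\mu,\Lambda]^d$, $w_e=\lambda\cdot c_e$ and $v_e=\theta(s_e)w_e$. A move that is $\eta$-improving for $w$ is $\eta/2$-improving for $v$. A move that is $2\eta$-improving for $v$ is $\eta$-improving for $w$.*

**Proof.** Let $k$ be an element of largest size in $S$, and rescale $v$ to $\hat v=v/\theta(s_k)$. Elements of size 0 play no role. For every other $e\in S$,

$$1\le\frac{\theta(s_e)}{\theta(s_k)}\le\Big(\frac{s_k}{s_e}\Big)^\kappa\le1+\kappa\frac{s_k}{s_e}.$$

Since $\mu s_e\le w_e\le\Lambda s_e$, this gives $0\le\hat v_e-w_e\le\kappa\Lambda s_k\le\kappa Qw_k$. These differences sum to at most $\eta w(S)/4$. So the gains for $w$ and $\hat v$ differ by at most $\eta w(S)/4$, and $w(S)\le\hat v(S)\le\frac32w(S)$. Both claims follow. ∎

Call $e$ a *giant* if $s_e>F$. The target contains no giant. The *flattened cost* is

$$g(x)=\sum_{e\in x,\ s_e\le F}\theta(s_e)\,c_e .$$

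Each term has 1-norm at most $\gamma F\le1$. Therefore **any move changes $g$ by at most $\ell\gamma F=\xi/B$** in 1-norm.

Let $\alpha'=\alpha_{2\eta}\le2\alpha$, and define

$$u(x)=g(x)-\alpha'g(x^*)\quad\text{(minimization)},\qquad u(x)=g(x^*)/\alpha'-g(x)\quad\text{(maximization)}.$$

Always $u(x)\in U$. For minimization this holds because $g_i(x^*)\le1$, and for maximization it follows from (1).

### 4.4 Proof of Theorem 2

We describe a guide for the target $x^*$. Constants hidden in $O(\cdot)$ depend only on $d,\ell,\alpha,\eta$.

The guide will need weights within a factor $1+\eta/4$ of prescribed values in $[\mu,\Lambda]$. A weight $\lambda_i$ in our units is the weight $\lambda_i/\sigma_i$ in the original ones. After a common scaling, such weights are available in Definition 6 with exponents $O(\log(nW))$.

**Warm-up.** When minimizing, the guide switches to some $\lambda\in[1,2]^d$ and descends until $w(x)\le B$. Until then the deficit of $x$ is at least $w(x)-4\alpha d\ge w(x)/2$. By Proposition 1, each step has probability at least $1/D$ of multiplying $w(x)$ by at most $1-\eta/(4n)$. The expected duration is $O(nD\log(nW))$, and at the end $s(x)\le B$. When maximizing there is no warm-up. In both cases we now have $u(x)\in[-B,B]^d$.

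**Phases.** The guide repeats the following *phase* as long as $\max_iu_i(x)>\eta$ at its start.

1. Switch to a $\lambda$ that fits $u(x)$, and let $w$ be its weighted sum.
2. When maximizing, choose among the sets $\{e\in y:s_e>1\}$, $y\in X$, a set $H$ of largest $w$-weight. Force $H$ into the current point using Proposition 2(b). By (1) this takes at most $B$ moves.
3. Descend until $u(x)$ is at 1-distance at least $\rho$ from its value at the start of the phase.

We claim that for $k\le K+1$, phase $k$, if it occurs, lasts $O(nD)$ steps in expectation and traces a leg. Proposition 4(b) then shows that there are at most $K$ phases. We argue by induction on $k$. The earlier phases form a chain of legs, so the weights of phases $1,\dots,k$ lie in $[\mu,\Lambda]^d$.

*During step 3, no $\eta$-improving move involves a giant.* When minimizing, $w(x)$ does not increase within a phase, so a phase multiplies $s(x)$ by at most $Q$. The current point and its improving neighbors therefore have size at most $BQ^k\le F$.

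When maximizing, the elements of size at most 1 in any point have total weight at most $\Lambda B$, by (1). From step 2 on, we thus have $w(x)\ge w(H)\ge\max_{y\in X}w(y)-\Lambda B$. An $\eta$-improving move then has $\eta w(S)<\Lambda B$, so its elements have size at most $QB/\eta\le F$.

*Accepted moves stay in the cone.* Let $v$ be as in Proposition 6. An accepted move is $\eta/2$-improving for $v$ and involves no giant. If it changes $u$ by $z$, then its $v$-gain is $-\lambda\cdot z$, and $\sum_i\lambda_i|z_i|\le v(S)$. Hence $z\in\Gamma_\lambda$. Step 2 changes $u$ by at most $\xi$, and a single move changes it by at most $\rho$. A completed phase is therefore a leg.

*The descent does not stall.* Let $x$ be a point reached in step 3 before the phase ends. By Proposition 4(a), $\lambda\cdot u(x)\ge\eta^2/4$. Let $v'$ agree with $v$ except on giants. Give a giant the weight $\ell\Lambda\gamma F$ if it is on the loss side of $x$, and 0 otherwise.

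Then $v'(x^*)=\lambda\cdot g(x^*)$. When minimizing, $v'(x)=\lambda\cdot g(x)$. When maximizing, $x$ has at most $B$ giants by (1), so $v'(x)\le\lambda\cdot g(x)+\rho^2$. In both cases the deficit of $x$ for $v'$ and margin $2\eta$ is at least $\eta^2/8$.

Proposition 1 gives a move that is $2\eta$-improving for $v'$, with $v'$-gain at least $\eta^3/(8n)$. Since $v'(P)\le\ell\Lambda\gamma F$, its loss set contains no giant. Passing from $v'$ to $v$ thus preserves the weight of $L$ and does not lower that of $P$. So the move is $2\eta$-improving for $v$, and by Proposition 6 it is $\eta$-improving for $w$. In particular it involves no giant at all, and it lowers $\lambda\cdot u$ by at least $\eta^3/(8n)$.

Each descent step makes such a move with probability at least $1/D$. No accepted move raises $\lambda\cdot u$, and its total decrease during step 3 is at most $3\Lambda\rho$. The expected duration is $O(nD)$, which proves the claim.

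**Final repair.** The phases end at a point $x$ with $u_i(x)\le\eta$ for all $i$. It remains to pass from $g$ back to $f$.

When minimizing, $s(x)\le F$, so $H=\{e\in x\setminus x^*:s_e>\delta\}$ has at most $F/\delta$ elements. By Proposition 2(a), at most $F/\delta$ forced moves lead to some $y\subseteq(x\cup x^*)\setminus H$. Every element of $y$ is of one of the following kinds:

- an element of $x$ of size at most $\delta$, which $g(x)$ counts in full;
- a heavy or medium element of $x^*$;
- one of at most $\ell F/\delta$ newly added tiny elements, whose total size is at most $\eta$.

We also have $g_i(x^*)\le f_i(x^*\setminus x^*_{\rm heavy})+\gamma$ and $\alpha'\gamma\le\eta$. Hence

$$f_i(y)\le g_i(x)+f_i(x^*_{\rm heavy})+2\eta\le\alpha'f_i(x^*)+4\eta .$$

If $f_i(x^*)=0$, then $\sigma_i=1$ and $f_i(y)$ is an integer below 1, so it is 0. The ratio is thus at most $\alpha'+4\eta$ in every criterion.

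When maximizing, at most $d/\tau$ forced moves lead to some $y\supseteq x^*_{\rm heavy}$. They remove at most $\ell d/\tau$ elements of $x$. An element of size at most $\tau$ contributes at most $\gamma\tau$ to $g_i(x)$. By (1), the elements of size above $\tau$ together contribute at most $\gamma FB$. Since $\gamma FB+\ell d\gamma\le2\xi\le\eta$,

$$f_i(y)\ge f_i(x^*_{\rm heavy})+g_i(x)-\eta\ge f_i(x^*_{\rm heavy})+\frac{f_i(x^*_{\rm tiny})}{\alpha'}-2\eta\ge\frac{f_i(x^*)}{\alpha'}-3\eta .$$

Allowing for the factor $1-\eta$ in Proposition 5, a choice of $h$ polynomial in $\alpha$ and $1/\varepsilon$ gives ratio $\alpha+\varepsilon$ in both cases.

**Removing the guide.** The guide intervenes at most $R=1+K(1+B)+F/\delta+d/\tau$ times. The quantities $B$, $K$, $Q$ and $1/\kappa$ are polynomial in $d,\ell,\alpha,1/\varepsilon$. So are the logarithms of $F$, $1/\gamma$, $1/\tau$ and $1/\delta$, and hence $\log R$.

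By Markov's inequality, Proposition 3 applies with a power of two $T=O(nD\log(nW))$. For each $x\in X$, every run of length $T$ therefore visits an $(\alpha+\varepsilon)$-approximation of $x$ with probability at least $p_0=(4T)^{-1}(4T^{d+1}D)^{-R}$, whatever happened before. After $\lceil2n/p_0\rceil$ such runs, some $x$ has been missed with probability at most $2^ne^{-2n}\le2^{-n}$.

Finally, the first $2^k-1$ terms of $\mathcal L$ sum to $k2^{k-1}$, and $2^{k-1}/T$ of them equal $T$ once $2^{k-1}\ge T$. This gives the stated number of steps. ∎

## 5 Local Search on Powers of the Weights

Some single-criterion algorithms obtain a better ratio by improving $\sum_{e\in x}w_e^2$ in place of $w(x)$. Their moves may worsen the true cost, so Section 4 does not apply.

**Definition 8 ($p$-Gap)** *Let $p$ be a positive integer. A maximization problem has $p$-gap $\alpha$ if, for every $w\ge0$, every local optimum $x$ for the weights $w_e^p$ satisfies $\alpha w(x)\ge w(x^*)$ for all $x^*\in X$.*

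**Theorem 3 (Transfer of the $p$-Gap)** *Fix $d,\ell,p,\alpha$ and $\varepsilon>0$. Consider the maximization of $d$ linear criteria, with an extendible neighborhood that has moves of size at most $\ell$ and $p$-gap $\alpha$. Given one point of $X$ and a polynomial-time routine listing $\mathcal N(x)$, a deterministic algorithm computes an $(\alpha+\varepsilon)$-approximation of the Pareto front in time polynomial in $n$ and $\log W$.*

The idea is to group similar elements into classes, and to lower the weight of a class as the current point acquires more of it. Let $E_b$ be disjoint subsets of $E$, and let $N_b,q_b$ be positive integers. Put $t_b(x)=|x\cap E_b|$ and $\bar t_b=\lfloor N_b/\alpha\rfloor$, and define

$$\psi_b(t)=q_b(\bar t_b-t)^+,\qquad \Phi(x)=\sum_b\sum_{t=1}^{t_b(x)}\psi_b(t)^p .$$

**Proposition 7 (Quotas)** *Assume $p$-gap $\alpha$, and suppose some $x^*\in X$ has $t_b(x^*)\ge N_b$ for all $b$. If $x$ is a local maximum of $\Phi$, the shortfalls $a_b=(\bar t_b-t_b(x)-\ell)^+$ satisfy*

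$$\sum_bq_ba_b^2\le2\ell(\ell+1)\sum_bq_bN_b .$$

**Proof.** Write $t_b=t_b(x)$. Let $w_e=\psi_b(t_b-\ell)$ on $x\cap E_b$, let $w_e=\psi_b(t_b+\ell)=q_ba_b$ on $E_b\setminus x$, and let $w_e=0$ outside the classes.

Carry out a move from $x$ one element at a time. Each count stays within $\ell$ of $t_b$. So adding $e$ raises $\Phi$ by at least $w_e^p$, and removing $e$ lowers it by at most $w_e^p$. Hence $x$ is a local optimum for the weights $w_e^p$. Every element of $E_b$ weighs at least $q_ba_b$, so

$$w(x)\ge w(x^*)/\alpha\ge\sum_bq_ba_b\bar t_b .$$

Class $b$ contributes nothing to $w(x)$ if $t_b\ge\bar t_b+\ell$. Otherwise it contributes at most $q_b(a_b+2\ell)t_b$, with $t_b\le(\ell+1)N_b$. Thus

$$w(x)\le\sum_bq_ba_bt_b+2\ell(\ell+1)\sum_bq_bN_b .$$

Compare the two bounds and use $a_b(\bar t_b-t_b)\ge a_b^2$. ∎

**Proof of Theorem 3.** Fix a target $x^*$ and a small $\eta=1/h$. To *guess* a quantity means to try all its values, of which there will be polynomially many.

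Guess powers of two by which to divide the criteria so that each $f_i(x^*)$ is 0 or lies in $(1/2,1]$. Let $s_e=\|c_e\|_1$. Let $\omega\le\eta/(\ell d)$ be a constant to be fixed below. As in Section 4.3, guess $\tau=\omega^j$ with $0\le j<dh$ such that the elements of $x^*$ with size in $(\omega\tau,\tau]$ have total size at most $\eta$. Define $x^*_{\rm tiny}$ and $x^*_{\rm heavy}$ as there.

*Classes.* For an element with $\eta/n<s_e\le\omega\tau$, round $s_e$ up to a power of two $\hat s$. Round each coordinate of $c_e$ down to a multiple of $\eta\hat s$, obtaining $\hat c$. Elements with the same pair $(\hat s,\hat c)$ form a class $E_b$, with parameters $(\hat s_b,\hat c_b)$. There are $m=O(\log n)$ classes, and

$$Z:=\sum_b\hat s_b\le4\omega(h+1)^d,\qquad \sum_b\hat s_b\,t_b(x^*)\le2d .$$

*Quotas.* Guess the integers $k_b=\lfloor mh\,\hat s_b\,t_b(x^*)\rfloor$. Their sum is at most $2dmh$, so there are at most $2^{m+2dmh}=n^{O(1)}$ possibilities. Put $N_b=\lceil k_b/(mh\hat s_b)\rceil$, which is at most $t_b(x^*)$. Discard the classes with $N_b=0$, and any guess with some $N_b>n$. In each criterion, the elements of size at most $\eta/n$, the rounding of costs and the rounding of counts lose at most $\eta$, $2d\eta$ and $\eta$ respectively. Hence, in every coordinate,

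$$\sum_bN_b\hat c_b\ge f(x^*_{\rm tiny})-(2d+2)\eta .$$

*Search.* Take $q_b=\lceil n^2h\hat s_b/N_b\rceil$. The number being rounded is at least 1, so rounding at most doubles it. The potential $\Phi$ takes non-negative integer values bounded by a polynomial in $n$. Local search therefore finds a local maximum $x$ in polynomial time. By the Cauchy–Schwarz inequality and Proposition 7,

$$\Big(\sum_b\hat s_ba_b\Big)^2\le\Big(\sum_bq_ba_b^2\Big)\Big(\sum_b\frac{\hat s_b^2}{q_b}\Big)\le4\ell(\ell+1)\,Z\sum_b\hat s_bN_b\le8d\ell(\ell+1)Z .$$

Choose $\omega$ so small that $(\ell+1)Z+\sqrt{8d\ell(\ell+1)Z}\le\eta$. Since $t_b(x)\ge N_b/\alpha-1-\ell-a_b$, the elements of $x$ that lie in the classes have value at least $f_i(x^*_{\rm tiny})/\alpha-(2d+3)\eta$ in criterion $i$.

*Repair.* Output all points within $d/\tau$ moves of $x$. There are polynomially many. By Proposition 2(b), one of them, $y$, contains $x^*_{\rm heavy}$. The elements of the classes lost on the way have total size at most $(\ell d/\tau)\,\omega\tau\le\eta$. Allowing for the medium elements, we get

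$$f_i(y)\ge f_i(x^*)/\alpha-(2d+5)\eta .$$

Each non-zero $f_i(x^*)$ exceeds $1/2$, so a small enough $\eta$ gives ratio $\alpha+\varepsilon$. ∎

## 6 Applications

We use the following single-criterion facts.

- For the bases of a matroid, exchanging one element has locality gap 1, for both minimization and maximization.
- For maximization over the common independent sets of $k\ge2$ matroids and any $\varepsilon>0$, there is $\ell=\ell(k,\varepsilon)$ such that the moves of size at most $\ell$ have locality gap $k-1+\varepsilon$ [LSV10].
- For weighted packing of sets of size at most $k$, let a move add at most $k$ disjoint sets and remove those they meet. This neighborhood has 2-gap $(k+1)/2$ [Ber00]. For $k=3$, adding a larger constant number of sets gives 2-gap $1.786$ [TW23].

All these neighborhoods are extendible. In a matroid, adding $e\in x'$ to $x$ creates at most one circuit, and that circuit has an element outside $x'$. In a packing, a set of $x'\setminus x$ meets at most $k$ sets of $x$, none of which is in $x'$.

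**Corollary 1** *Fix $d$, $k\ge2$ and $\varepsilon>0$, and consider $d$ non-negative linear criteria.*

1. *With high probability, $\mathcal L^s$ finds in polynomially many steps a $(1+\varepsilon)$-approximation of the Pareto front for matroid bases, and in particular for spanning trees.*
2. *In the same sense, it finds a $(k-1+\varepsilon)$-approximation for maximization over the intersection of $k$ matroids.*
3. *The Pareto front of $k$-set packing has a deterministic polynomial-time $((k+1)/2+\varepsilon)$-approximation, and a $(1.786+\varepsilon)$-approximation when $k=3$.*

In item 1, and for $k=2$, these ratios were already attainable by the methods listed in Section 2.3. What is new in item 1 is that a generic weighted-sum search attains $1+\varepsilon$, where the analyses of [Neu07, DNNS23] give $d$. For $k\ge3$ and $d\ge2$ we know of no published algorithm with the ratios of items 2 and 3. For a single criterion and large $k$, the algorithm of [ST24] improves on $k-1$. It is not of a form covered here.

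## 7 Conclusion

For linear criteria and bounded moves, with extendibility in the case of maximization, the loss associated with weighted sums comes from keeping only their optima. A search that records its path and switches weights without restarting inherits the single-criterion locality gap on the whole front. On the instance of Section 3, switching makes the difference between polynomial and exponential time.

The exponent in Theorem 2 is far too large to predict practical behavior, and it would be useful to make it polynomial in $1/\varepsilon$. We do not know whether the margin can be dispensed with, or whether the ratios of Theorem 3 can be reached by weighted sums of the original criteria. The quadratic assignment problem studied in [LCM11] has non-linear costs and is not covered by our theorems.

## Appendix

### Balanced Targets

**Proof of Proposition 5.** We work in the original units and write $c_{e,i}$ for the $i$-th coordinate of $c_e$. Let $J=\lceil\ell d^2/\eta\rceil$ and $J'=\ell(J+1)+1$. Let $m_i$ be the largest value, over $y\in X$, of $f_i(y)$ with its $J'$ largest terms omitted.

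We first show that for every $x\in X$ and every $i$ there is an $x'\in X$ with

$$f(x')\ge(1-\eta/d)f(x)\qquad\text{and}\qquad f_i(x')\ge m_i/J'.\tag{2}$$

Let $y$ attain $m_i$, and list its elements as $y_1,y_2,\dots$ by decreasing $i$-th cost. Rank the elements of $x$ by decreasing *share* $\sum_kc_{e,k}/f_k(x)$, where the sum runs over the criteria with $f_k(x)>0$. The shares total at most $d$.

Starting from $x_0=x$, we build points $x_j$ for $1\le j\le|y|/J'$, such that $x_j$ contains distinct elements $e_1,\dots,e_j$ of $y$. At stage $j$, let $A$ consist of $e_1,\dots,e_{j-1}$ and of those of the top $Jj$ elements of $x$ that lie in $x_{j-1}$. Then $A\subseteq x_{j-1}$ and $|A|\le(J+1)j$.

By Proposition 2(b), some $y'\in X$ contains $A$ and misses at most $\ell(J+1)j=(J'-1)j$ elements of $y$. So $y'$ contains at least $j$ of $y_1,\dots,y_{J'j}$. Let $e_j$ be one of them that differs from $e_1,\dots,e_{j-1}$. If $e_j\in x_{j-1}$, put $x_j=x_{j-1}$. Otherwise, extendibility applied to $x_{j-1}$ and $y'$ gives a neighbor $x_j\supseteq A\cup\{e_j\}$.

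Let $x'$ be the last point built. Stage $j$ removes at most $\ell$ elements of $x$, all ranked after position $Jj$. The share of each is at most the average share in positions $J(j-1)+1,\dots,Jj$. The total share removed is thus at most $\ell d/J\le\eta/d$, which is the first part of (2). For the second part,

$$f_i(x')\ge\sum_jc_{y_{J'j},\,i}\ge\frac1{J'}\sum_{k\ge J'}c_{y_k,\,i}\ge\frac{m_i}{J'} .$$

Now apply (2) for $i=1,\dots,d$ in turn. The resulting $x^*$ satisfies $f(x^*)\ge(1-\eta)f(x)$, and $\sigma_i\ge f_i(x^*)\ge m_i/(2J')$ for every $i$. For any $y\in X$ it follows that

$$\sum_{e\in y}\min(c_{e,i}/\sigma_i,\,1)\le J'+m_i/\sigma_i\le3J'.$$

Summing over $i$ gives (1) with $B_0=3dJ'$. ∎
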